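\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\distr}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\P}{\to}}
\newcommand{\Op}{O_{\P}}
\newcommand{\op}{o_{\P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\phi}{\varphi}

\title{Exactly unbiased estimation of prediction error for arbitrary reserving methods with exchangeable claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct one estimator of mean squared error of prediction that applies to any claims reserving method. It uses individual claims records. Apart from finite second moments, it assumes only that the claims are exchangeable given their numbers. At every exposure, it is exactly unbiased for the unconditional mean squared error on the event that all chain ladder denominators for closed claim counts are at least two. For the total reserve in compound Poisson models with one payment per claim, no larger event admits an unbiased estimator, and our estimator has minimum variance. For claim counts it yields an exact version of Mack's formula. For i.i.d.\ claims and smooth methods that are exact on expected data, such as the chain ladder with capped factors, subtracting a term with mean zero makes the estimator consistent as the exposure grows and the size of the triangle stays fixed.
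\end{abstract}

\noindent{\bf Keywords}: claims reserving, chain ladder, unbiased risk estimation, large exposure asymptotics

\section{Introduction}

An insurer must predict what remains to be paid for past accident years, and must say how accurate the prediction is. Many prediction methods are in use, from the chain ladder and Bornhuetter--Ferguson methods to regressions on individual claims. Ordinary cross-validation does not measure their accuracy. A back-test on an earlier, smaller triangle concerns a different prediction problem, and the cells to be predicted have no observed replicates.

Error formulas have therefore been derived one method and one model at a time. Mack \cite{Mack93} treated the chain ladder in his distribution-free model. Buchwalder et al.\ \cite{BBMW} proposed a variant, which Mack et al.\ \cite{MQB} criticized. Siegenthaler \cite{Sieg} found a third version that is unbiased in Mack's model under additional technical assumptions. Other models give formulas for the Bornhuetter--Ferguson method \cite{Mack08} and for generalized Cape Cod \cite{RWcc}. Verrall \cite{Verrall} derived unbiased estimators in log-linear models, and Taylor \cite{Taylor} studied minimum variance properties of bias-corrected chain ladder forecasts. For regressions on individual claims, Richman and W\"uthrich \cite{RW} assess estimation error by a bootstrap.

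Engler and Lindskog \cite{EL} asked whether Mack's estimator can be justified without Mack's assumptions, starting from a model of the claims themselves. They showed that it emerges at large exposure in a compound Poisson model in which claim size and delay are independent. (Harnau and Nielsen \cite{HN} used similar asymptotics for the over-dispersed Poisson model.) Their justification concerns the chain ladder only, and it matches the means of limit distributions: they show that Mack's variance estimators remain random in the limit.

The main contribution of this paper is that neither the limit, nor the compound Poisson structure, nor the restriction to the chain ladder is needed, if the individual claims records are available. Suppose that the claims are exchangeable given their numbers. Move a closed claim to a later accident year, in which it would still have been open. In the altered data its future payments are known, so any method can be tested against them. We show that suitable chain ladder weights make this test exact. The results are as follows.
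\begin{itemize}
\item For every method and every exposure, subject to finite second moments, we obtain an exactly unbiased estimator of the mean squared error of prediction on the event that all chain ladder denominators for closed claim counts are at least two (Theorem \ref{thm:unbiased}). Claims may have several payments and may be partly observed.
\item For the total reserve in compound Poisson models with one payment per claim, that event cannot be enlarged and the estimator has minimum variance (Theorem \ref{thm:optimal}).
\item For claim counts and a slightly modified chain ladder, the estimator is an exact version of Mack's formula (Theorem \ref{thm:mack}).
\item For i.i.d.\ claims with finite variance and smooth methods that are exact on expected data, an equally unbiased modification is consistent at large exposure. It gives asymptotically exact prediction intervals for a triangle of fixed size (Theorem \ref{thm:consistent}).
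\end{itemize}
The quantity we estimate is an average over possible data. It is not the error conditional on the observed triangle. Exchangeability excludes unknown calendar year effects and changes in the development pattern. Like other unbiased risk estimators, ours can be negative.

Two ingredients are borrowed. Estimating risk by perturbing the data goes back to Stein \cite{Stein} and, for Poisson data, Hudson \cite{Hudson}. Their identities concern the means of observed variables, whereas our target lies in unobserved cells. The uniform distribution on rearrangements of truncated data, and the product formula that counts them, were used by Efron and Petrosian \cite{EP} to test independence. The link between the chain ladder and product-limit estimation in reversed time is also known, see Hiabu \cite{Hiabu}.

Section \ref{sec:model} presents the model. Section \ref{sec:weights} recalls Mack's estimator and introduces the weights. Section \ref{sec:results} contains the results and Section \ref{sec:example} a numerical example. All proofs are in Section \ref{sec:proofs}.

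\section{The model}\label{sec:model}

There are $T\geq 2$ accident years and development years. Accident year $i$ has been observed up to its \emph{horizon} $s_i=T-i+1$. It has $M_i<\infty$ claims $\xi_{i,1},\dots,\xi_{i,M_i}$, with values in a Borel space. A claim $\xi$ describes a complete history, such as reporting date, payments and covariates. Its \emph{delay} $D(\xi)\in\{1,\dots,T\}$ is the development year in which it is finally settled. A claim of accident year $i$ is \emph{closed} if $D(\xi)\leq s_i$, and \emph{open} otherwise. The {\bf exchangeable model} consists of two assumptions.
\begin{itemize}
\item[(E1)] Given $M=(M_1,\dots,M_T)$, the $\sum_iM_i$ claims are exchangeable.
\item[(E2)] For each $i$, the data contain the unordered list of closed claims, and the unordered list of nonempty records $\pi_i(\xi)$ of open claims. Here $\pi_i$ is a known function. An unreported claim has an empty record and is not seen at all.
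\end{itemize}
The counts may have any joint distribution. We wish to predict
\[
R=\sum_{i=1}^T\sum_{k=1}^{M_i}y_i(\xi_{i,k}),
\]
where the $y_i$ are known real functions that vanish on closed claims. Taking $y_i(\xi)$ to be the amount paid after development year $s_i$ gives the total outstanding amount. Single accident years, discounted payments and next year's payments are obtained in the same way. We write $\overline R$ for the sum with $|y_i|$ in place of $y_i$.

A \emph{method} is any real measurable function $g$ of the data. Premiums and prior loss ratios are treated as constants. For a function $w\geq0$ of the data, the quantity to be estimated is
\begin{equation}\label{eq:target}
m=\E[w(R-g)^2].
\end{equation}
The main choice of $w$ is the indicator of the event $\cA$ in \eqref{eq:event} below. Other choices give standardized errors such as the one studied in \cite{EL}.

\subsection{Models with one payment per claim}

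In the general model of \cite{EL}, the claims are i.i.d.\ pairs $(D,Z)$, independent of the counts, and the amount $Z$ is paid in development year $D$. All records of open claims are empty. This is a special case of (E1)--(E2).

By a {\bf Poisson model} we mean a model of this kind in which the $M_i$ are independent and Poisson distributed with means $\lambda_i>0$, and in which $Z>0$, $\E[Z^2]<\infty$ and $\P(D=t)>0$ for all $t$. We allow $D$ and $Z$ to be dependent. The choice $Z\equiv1$ gives the model of Renshaw and Verrall \cite{RV}.

\section{Mack's estimator and the chain ladder weights}\label{sec:weights}

Let $C_{i,t}$ be the cumulative payments and $\widehat f_t=\sum_{j\leq T-t}C_{j,t+1}/\sum_{j\leq T-t}C_{j,t}$. The chain ladder predicts $C_{i,t}$ by $\widehat C_{i,t}=C_{i,s_i}\widehat f_{s_i}\cdots\widehat f_{t-1}$. Given variance estimates $\widehat\sigma_t^2$, Mack's estimator for accident year $i$ is
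\begin{equation}\label{eq:mack}
\widehat C_{i,T}^2\sum_{t=s_i}^{T-1}\frac{\widehat\sigma_t^2}{\widehat f_t^2}\bigg(\frac1{\widehat C_{i,t}}+\frac1{\sum_{j\leq T-t}C_{j,t}}\bigg).
\end{equation}
Its two parts are called process variance and estimation error.

Our weights come from the chain ladder for closed claim counts. For $t\leq s_i$, let $N_{i,t}$ be the number of claims of year $i$ with delay at most $t$. Let $r_i=N_{i,s_i}$, and let $c_t$ be the number of closed claims with delay $t$. For $0\leq t\leq T-1$ put
\[
A_t=\sum_{i\leq T-t}N_{i,t},\qquad B_t=\sum_{i\leq T-t}N_{i,t+1}=A_t+c_{t+1},\qquad \widetilde f_t=\frac{B_t+1}{A_t+1},
\]
where $A_0=0$. Define
\begin{equation}\label{eq:event}
\cA=\{A_t\geq2\text{ for }t=1,\dots,T-1\}.
\end{equation}
This event occurs, for instance, if two claims of the oldest accident year were settled in their first development year.

Give accident year $i$ a set of $r_i$ \emph{places}, each with horizon $s_i$. The closed claims occupy these places. A \emph{rematching} is a bijection from the closed claims to the places under which every claim remains closed. It produces a new data set, with the records of open claims unchanged. For a function $V$ of the data, let $\av V$ be its average over all rematchings. This average depends only on
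\[
S=\big(r_1,\dots,r_T,\ \text{the pooled list of closed claims},\ \text{the lists of records}\big).
\]

A \emph{pair} $e$ consists of a closed claim $\xi_e$ and a place. Write $d_e$ for the delay of the claim, $i_e$ and $s_e$ for the year and horizon of the place, and $y(e)=y_{i_e}(\xi_e)$. The pair is a \emph{move} if $d_e>s_e$. To carry out a move, put $\xi_e$ in the place. It is then an open claim of year $i_e$, and the data show only its record $\pi_{i_e}(\xi_e)$. Let $\av V_e$ be the average of $V$ over all rematchings of the remaining closed claims to the remaining places. If $V$ is a function of $S$, we write $V_e$ for $\av V_e$. A move increases $A_t$ by one for $s_e\leq t<d_e$ and leaves the other $A_t$ unchanged. Its weight is
\begin{equation}\label{eq:weight}
W(e)=\frac1{A_{d_e-1}+1}\prod_{t=s_e}^{d_e-2}\widetilde f_t .
\end{equation}
Finally, with sums over all moves, define
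\[
\cR V=\sum_eW(e)y(e)\av V_e,\qquad \cR_2V=\sum_eW(e)y(e)^2\av V_e,\qquad \widetilde R=\sum_eW(e)y(e).
\]
These are functions of $S$. When $R$ counts open claims, $\widetilde R$ is the chain ladder prediction with factors $\widetilde f_t$.

\section{Unbiased estimation of prediction error}\label{sec:results}

\begin{theorem}\label{thm:unbiased}
Assume (E1)--(E2). Let $g$ be any method. Suppose that $w\geq0$ vanishes outside $\cA$ and that $\E[w(\overline R^2+g^2)]<\infty$. Then
\begin{equation}\label{eq:estimator}
\widehat m=\av{wg^2}-2\cR(wg)+\cR(\cR w)+\cR_2w
\end{equation}
is integrable and $\E[\widehat m]=\E[w(R-g)^2]$. The same holds conditionally on $M$. If $w=1_{\cA}$, then on $\cA$
\begin{equation}\label{eq:onA}
\widehat m=\av{(g-\widetilde R)^2}+\sum_eW(e)y(e)\Big(y(e)+2\big(\av g-\av g_e\big)-\big(\widetilde R-\widetilde R_e\big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
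No smoothness is required. The method may cap large claims, exclude outlying factors, train a regression model, or select among other methods. It need only be defined on $\cA$. The estimator \eqref{eq:estimator} need not vanish outside $\cA$, and its values there are part of the exact identity.
\end{remark}

\begin{remark}
The averages in \eqref{eq:onA} can be simulated without bias. A uniform rematching is drawn by placing the claims at random in order of decreasing delay. Lemma \ref{lem:coupling} turns it into a uniform rematching after a given move by relocating at most $T$ claims. Thus $\av g-\av g_e$ is an average of differences between two runs of the method on nearly identical data.
\end{remark}

The next result shows that the event $\cA$ cannot be enlarged and that the variance cannot be reduced.

\begin{theorem}\label{thm:optimal}
Let $R$ be the outstanding amount of a set of accident years that contains year $T$. Let $g$ be a method and let $w\geq0$ be bounded. Let $\cP$ be the class of Poisson models in which $\E[wg^2]<\infty$.
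\begin{itemize}
\item[(i)] Suppose that $w$ vanishes outside $\cA$. Every estimator $h$ that is unbiased for $m$ throughout $\cP$ satisfies $\E[h\mid S]=\widehat m$ a.s.\ in each model of $\cP$. Hence $\widehat m$ has uniformly minimum variance among these estimators.
\item[(ii)] Suppose that $\P(\{w>0\}\cap\cA^c)>0$ in some model of $\cP$. Then no estimator is unbiased for $m$ throughout $\cP$.
\end{itemize}
\end{theorem}

For claim counts the estimator can be written in closed form.

\begin{theorem}\label{thm:mack}
Assume (E1)--(E2). Let $R$ be the number of open claims of year $i\geq2$, and write $r=r_i$, $s=s_i$ and $\widetilde\sigma_t^2=\widetilde f_t(\widetilde f_t-1)$. Let $w=1_\cA$ and $g=\widetilde R=r(\prod_{t=s}^{T-1}\widetilde f_t-1)$. Then, on $\cA$,
\begin{align}
\widehat m&=r\sum_{t=s}^{T-1}\widetilde f_s\cdots\widetilde f_{t-1}\,\widetilde\sigma_t^2\,\widetilde f_{t+1}^2\cdots\widetilde f_{T-1}^2\nonumber\\
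&\quad+r(r-1)\bigg(\prod_{t=s}^{T-1}\widetilde f_t^2-\prod_{t=s}^{T-1}\Big(\widetilde f_t^2-\frac{\widetilde\sigma_t^2}{A_t+2}\Big)\bigg).\label{eq:exactmack}
\end{align}
\end{theorem}

\begin{remark}
The first line of \eqref{eq:exactmack} is Mack's process variance, evaluated at $\widetilde f_t$ and $\widetilde\sigma_t^2$. Linearizing the second line, and replacing $r-1$ by $r$ and $A_t+2$ by $A_t$, gives his estimation error. The variance correction inside the product is subtracted, as in \cite{Sieg}, whereas it is added in \cite{BBMW}. Those papers work within Mack's model. Here Mack's assumptions are not used.
\end{remark}

\subsection{Large exposure asymptotics}

We now let the counts depend on an exposure parameter $\alpha\to\infty$, with $T$ fixed and $w=1_\cA$. We make the following assumptions.
\begin{itemize}
\item[(L1)] The claims are i.i.d.\ with law $\nu$ and independent of $(M^\alpha)$. For all $i$ and $t$, $M_i^\alpha/\alpha\to\lambda_i\in(0,\infty)$ a.s., $\P(D=t)>0$ and $\E[y_i^2]<\infty$.
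\item[(L2)] We have $g=G(X)$, where $X=\sum_{i,k}x_i(\xi_{i,k})$ is a finite-dimensional vector and $\E|x_i|^2<\infty$. For open claims, $x_i$ is a function of the record and vanishes if the record is empty. The function $G$ is positively homogeneous of degree one and is twice continuously differentiable near $\mu=\sum_i\lambda_i\E[x_i]$. For a constant $K$, $|G(x)|\leq K|x|$ for all $x$, and $b=\nabla G(\mu)$ satisfies $|b|<K$.
\item[(L3)] The method is exact on expected data: $G(\sum_i\lambda_i'\E'[x_i])=\sum_i\lambda_i'\E'[y_i]$ whenever $\lambda'$ is close to $\lambda$ and $\E'$ refers to a claim law whose density with respect to $\nu$ is uniformly close to one.
\end{itemize}
For example, let $X$ be the paid triangle and let $Y_t$ be the cumulative payments on one claim, with $\E[Y_t]>0$ and $\E[Y_t^2]<\infty$. The chain ladder satisfies (L2) and (L3) if its factors are truncated to an interval $[0,f_{\max}]$ with $f_{\max}$ larger than every $f_t=\E[Y_{t+1}]/\E[Y_t]$, and are set to one when a denominator vanishes.

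Partly observed claims add noise to $\widehat m$, which we remove with a control variate. Let $X^o$ be the contribution of the open claims to $X$, and let $x(e)=x_{i_e}(\xi_e)$. Let $\widehat b=\nabla G(\av X)$ if this gradient exists and has norm at most $K$, and let $\widehat b=0$ otherwise. With sums over all moves, put
\[
\delta=X^o-\sum_eW(e)x(e),\qquad a=1_\cA(\widehat b\cdot\delta)\,\widehat b,\qquad U=X^o\cdot a-\sum_eW(e)\,x(e)\cdot a_e .
\]
If all records are empty, as in \cite{EL}, then $U=0$.

\begin{theorem}\label{thm:consistent}
Assume (E2) and (L1)--(L3). Let $\psi_i=y_i-b\cdot x_i$ and $v=\sum_i\lambda_i\E[\psi_i^2]$. For every $\alpha$,
\[
\E[\widehat m-U\mid M^\alpha]=\E[1_\cA(R-g)^2\mid M^\alpha].
\]
As $\alpha\to\infty$, this quantity divided by $\alpha$ converges a.s.\ to $v$, and
\[
\frac{\widehat m-U}{\alpha}\prob v,\qquad\frac{R-g}{\sqrt\alpha}\distr\Normal(0,v).
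\]
In particular, if $v>0$, then $(R-g)/|\widehat m-U|^{1/2}\distr\Normal(0,1)$.
\end{theorem}

\begin{remark}
Consider the truncated chain ladder for accident year $i$. Put $\varepsilon_t=(Y_{t+1}-f_tY_t)f_{t+1}\cdots f_{T-1}$ and $\Lambda_t=\lambda_1+\dots+\lambda_{T-t}$. Differentiation gives $\psi_i=\sum_{t=s_i}^{T-1}\varepsilon_t$, $\psi_j=-\lambda_i\sum_{t=s_i}^{T-j}\varepsilon_t/\Lambda_t$ for $j<i$, and $\psi_j=0$ for $j>i$. Hence
\[
v=\sum_{t,t'=s_i}^{T-1}\E[\varepsilon_t\varepsilon_{t'}]\Big(\lambda_i+\frac{\lambda_i^2}{\Lambda_{\min(t,t')}}\Big).
\]
The terms with $t=t'$ add up to the limit of \eqref{eq:mack} divided by $\alpha$, if $\widehat\sigma_t^2$ is replaced by $\E[(Y_{t+1}-f_tY_t)^2]/\E[Y_t]$. The other terms vanish for single payments with $D$ and $Z$ independent, the case in which \cite{EL} recovers Mack's estimator. Theorem \ref{thm:consistent} also covers the cases in which they do not vanish, and its estimator has a nonrandom limit.
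\end{remark}

\section{Numerical illustration}\label{sec:example}

Let $T=3$ and $Z\equiv1$. Suppose that the rows of cumulative counts are $(4,9,14)$, $(5,10)$ and $(6)$, and that we predict the outstanding claims of year $3$. Then $(A_1,B_1,A_2,B_2)=(9,19,9,14)$, $\widetilde f_1=2$, $\widetilde f_2=3/2$ and $\widetilde R=12$.

There are two kinds of moves to year $3$, each of total weight $6$ and each reducing $r_3$ to $5$. Moving a claim with delay $2$ changes $(A_1,B_1,A_2,B_2)$ to $(10,19,9,14)$. Moving a claim with delay $3$ changes it to $(10,20,10,14)$. The methods below are functions of $S$, so \eqref{eq:onA} requires only three evaluations of each. BF denotes the Bornhuetter--Ferguson method with the chain ladder pattern and the stated prior ultimate count.
\begin{center}
\begin{tabular}{lrrrr}
Method & $g$ & $g_e$ (delay 2) & $g_e$ (delay 3) & $\widehat m$\\\hline
$\widetilde R$ & 12.000 & 8.636 & 8.017 & 56.08\\
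Chain ladder & 13.704 & 9.778 & 9.000 & 74.38\\
BF, prior 30 & 20.865 & 19.850 & 19.286 & 77.63\\
BF, prior 20 & 13.910 & 13.233 & 12.857 & $-7.68$
\end{tabular}
\end{center}
The first row agrees with \eqref{eq:exactmack}, which gives $36+2430/121$. Formula \eqref{eq:mack} evaluated at $\widetilde f_t$ and $\widetilde\sigma_t^2$ gives $66$. The last row shows that $\widehat m$ can be negative. By Theorem \ref{thm:optimal}(i), that method has no nonnegative estimator of $m$ that is unbiased throughout $\cP$.

\section{Proofs}\label{sec:proofs}

Condition on $M$ and let $n=\sum_iM_i$. Take $n$ labelled places, of which $M_i$ belong to year $i$. By (E1), the distribution of the array of claims is unchanged if the claims are assigned to these places by an independent uniform bijection. For the exact identities we may therefore treat the $n$ labelled claims as fixed and only the bijection as random.

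The bijection consists of a set $u$ of claim--place pairs that are open, and a matching $\tau$ of the remaining claims and places in which every pair is closed. Given $u$, the matching $\tau$ is a uniform rematching. Hence $\av V=\E[V\mid S]$ for integrable $V$.

For any set $u$ of disjoint pairs, let $J(u)$ be the number of matchings of the remaining claims and places in which every pair is closed. Counting only these remaining claims and places, put
\begin{align*}
A_t(u)&=\#\{\text{places with horizon}>t\}-\#\{\text{claims with delay}>t\},\\
B_t(u)&=\#\{\text{places with horizon}>t\}-\#\{\text{claims with delay}>t+1\}.
\end{align*}
When $u$ is the actual set of open pairs, these are the numbers $A_t$ and $B_t$ of Section \ref{sec:weights}. If some $A_t(u)<0$, then $J(u)=0$. Otherwise, place the claims in order of decreasing delay. The $B_t-A_t$ claims with delay $t+1$ then have $B_t$ places available, so
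\begin{equation}\label{eq:count}
J(u)=\prod_{t=0}^{T-1}\frac{B_t(u)!}{A_t(u)!}.
\end{equation}
Adding to $u$ a disjoint pair $e$ with delay $d$ and horizon $s$ changes
\begin{equation}\label{eq:changes}
A_t\ \text{ by }\ 1\{t<d\}-1\{t<s\},\qquad B_t\ \text{ by }\ 1\{t<d-1\}-1\{t<s\}.
\end{equation}
If $J(u)>0$ and $d>s$, it follows that $J(u+e)/J(u)=W(e)$, as defined in \eqref{eq:weight}.

\begin{lemma}\label{lem:identity}
Let $\Phi(u,\tau,e)$ be defined for $e\in u$, and suppose that it vanishes unless $A_t(u)\geq1$ for $1\leq t\leq T-1$. Let $\av\Phi_e$ be the average of $\Phi(u+e,\tau',e)$ over the $J(u+e)$ matchings $\tau'$. Then
\[
\E\sum_{e\in u}\Phi(u,\tau,e)=\E\sum_{\text{moves }e}W(e)\av\Phi_e .
\]
\end{lemma}

\begin{proof}
Write the open set on the left as $u+e$. The left side then equals
\[
\frac1{n!}\sum_u\sum_eJ(u+e)\av\Phi_e,
\]
where $u$ runs over sets of disjoint open pairs and $e$ over open pairs disjoint from $u$. In a nonzero term, $A_t(u+e)\geq1$ for $1\leq t\leq T-1$. By \eqref{eq:changes}, all $A_t(u)\geq0$, so $J(u)>0$ and $J(u+e)=J(u)W(e)$. Since $J(u)/n!$ is the probability that the open set is $u$, the lemma follows.
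\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbiased}]
We first argue for fixed claims, where all sums are finite. Taking $\Phi=y(e)V$ in Lemma \ref{lem:identity} gives
\begin{equation}\label{eq:first}
\E[RV]=\E[\cR V]
\end{equation}
for every function $V$ of the data that vanishes unless $A_t\geq1$ for all $t\geq1$. In particular, $\E[Rwg]=\E[\cR(wg)]$.

Next take $\Phi=y(e)Rw$. After the move $e$, the value of $R$ is $R+y(e)$, whatever the rematching. Hence
\[
\E[R^2w]=\E[R\,\cR w]+\E[\cR_2w].
\]
A move increases each $A_t$ by at most one, so $\cR w$ vanishes unless $A_t\geq1$ for all $t\geq1$. Therefore \eqref{eq:first} applies to $V=\cR w$, and $\E[R\,\cR w]=\E[\cR(\cR w)]$. Together with $\E[wg^2]=\E[\av{wg^2}]$, this proves the identity for fixed claims.

The same computation with $|y_i|$ and $|g|$ gives $\E|\widehat m|\leq\E[w(\overline R+|g|)^2]$. We may thus integrate over the claims, and then over $M$.

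Finally, let $w=1_\cA$. Moves and rematchings preserve $\cA$, so on $\cA$
\begin{equation}\label{eq:expanded}
\widehat m=\av{g^2}+\sum_eW(e)y(e)\big(-2\av g_e+\widetilde R_e+y(e)\big).
\end{equation}
This is \eqref{eq:onA}, because $\sum_eW(e)y(e)=\widetilde R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
In a Poisson model, the claims of year $i$ form a Poisson process with intensity $\lambda_i\nu$, and the data are its restriction to $\{D\leq s_i\}$. Hence $R$ is independent of the data.

(i) The function $\phi=\av h-\widehat m$ of $S$ has mean zero throughout $\cP$. Fix a model in $\cP$ and a finite measurable partition of the claim space. Let $n_j$ be the number of closed claims in the $j$th cell. Multiply $\lambda_i$ by $\kappa_i\in(0,1)$, and multiply $\nu$ by $\theta_j\in(0,1)$ on the $j$th cell. After normalization this is again a Poisson model. The likelihood ratio of the data is a constant times $\prod_i\kappa_i^{r_i}\prod_j\theta_j^{n_j}$. It is bounded, so the new model belongs to $\cP$. Thus
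\[
\E\Big[\phi\prod_i\kappa_i^{r_i}\prod_j\theta_j^{n_j}\Big]=0\quad\text{for all such }\kappa,\theta.
\]
Every coefficient of this absolutely convergent power series vanishes. So $\phi$ has zero integral over every event determined by $(r_i)$ and $(n_j)$. As the partition varies, these events form an algebra that generates $\sigma(S)$. Hence $\phi=0$ a.s. The statement about variances follows from Jensen's inequality.

(ii) Choose a model in $\cP$, an index $1\leq t\leq T-1$ and a constant $k$ such that
\[
c=\E\big[w1\{A_t\leq1,\ |g|\leq k\}\big]>0.
\]
For $\epsilon\in(0,1]$, multiply $\nu$ by $\epsilon$ on $\{D\leq t\}$ and divide $\lambda_i$ by $\epsilon$ for $i>T-t$. Among the closed claims, only those counted by $A_t$ change intensity. The likelihood ratio of the data is therefore $\epsilon^{A_t}\exp((1-\epsilon)\E[A_t])$, which is bounded uniformly in $\epsilon$. So the new models belong to $\cP$, and $\E_\epsilon[h]$ is bounded in $\epsilon$ for every estimator $h$ that is integrable at $\epsilon=1$.

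The intensity of claims of year $T$ with delay $T$ is divided by $\epsilon$, so $\E_\epsilon[R]\geq c'/\epsilon$ for some $c'>0$. By independence, for small $\epsilon$,
\[
\E_\epsilon[w(R-g)^2]\geq\E_\epsilon\big[w(\E_\epsilon[R]-g)^2\big]\geq c\,\epsilon\,(c'/\epsilon-k)^2 .
\]
The right side tends to infinity as $\epsilon\to0$, so $h$ is not unbiased.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mack}]
Put $\check f_t=(B_t+2)/(A_t+2)$, $F=\prod_{t=s}^{T-1}\widetilde f_t$ and $H=\prod_{t=s}^{T-1}\check f_t$. For $s\leq t\leq T-1$, the moves of claims with delay $t+1$ to year $i$ have total weight $r\widetilde f_s\cdots\widetilde f_{t-1}(\widetilde f_t-1)$. These weights add up to $r(F-1)$. By \eqref{eq:changes}, such a move replaces $r$ by $r-1$ and $F$ by
\[
\check f_s\cdots\check f_{t-1}\,\frac{B_t+1}{A_t+2}\,\widetilde f_{t+1}\cdots\widetilde f_{T-1}.
\]
Since $(\widetilde f_t-1)(B_t+1)/(A_t+2)=\widetilde f_t(\check f_t-1)$, we get
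\begin{align*}
\sum_eW(e)y(e)\widetilde R_e&=r(r-1)\Big(F\sum_{t=s}^{T-1}\check f_s\cdots\check f_{t-1}(\check f_t-1)-(F-1)\Big)\\
&=r(r-1)(FH-2F+1).
\end{align*}
By \eqref{eq:onA},
\[
\widehat m=\widetilde R+\widetilde R^2-r(r-1)(FH-2F+1)=rF(F-1)+r(r-1)(F^2-FH).
\]
The first line of \eqref{eq:exactmack} telescopes to $rF(F-1)$. The second equals $r(r-1)(F^2-FH)$, because $\widetilde f_t\check f_t=\widetilde f_t^2-\widetilde\sigma_t^2/(A_t+2)$.
\end{proof}

The proof of Theorem \ref{thm:consistent} uses two further lemmas.

\begin{lemma}\label{lem:coupling}
Let $e$ be a move with delay $d$ and horizon $s$. Start from a uniform rematching and remove $\xi_e$, leaving a vacancy. For $t=d-1,\dots,s+1$ in turn, with probability $c_t/(B_{t-1}+1)$, transfer a uniformly chosen closed claim with delay $t$ to the vacancy, so that its old place becomes the vacancy. Finally, transfer the occupant of the place of $e$ to the vacancy, and put $\xi_e$ in the place of $e$. The result is a uniform rematching after the move $e$.
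\end{lemma}

\begin{proof}
A uniform rematching is generated by treating the delays $t=T,\dots,1$ in turn and injecting the claims with delay $t$ uniformly into the unused places with horizon at least $t$. We check that the new matching is generated by the same rule.

The claims with delay at least $d$, other than $\xi_e$, keep their uniform placement. They leave one more unused place than in the original matching, namely the vacancy.

Let $s<t<d$. A uniform injection of $c_t$ claims into the $B_{t-1}$ originally available places and the vacancy uses the vacancy with probability $c_t/(B_{t-1}+1)$. It does so through a uniformly chosen claim, and it places the other claims uniformly. The described step has exactly this distribution, given the earlier steps, and again it leaves one extra unused place.

For $t\leq s$, the available places are the original ones, with the place of $e$ replaced by the vacancy. The final transfer makes this substitution.
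\end{proof}

From now on assume (L1), with deterministic counts. We work on $\cA$, whose probability tends to one. Extend $W(e)=J(u+e)/J(u)$ to all pairs of a closed claim and a place. If $d_e\leq s_e$, this is the probability that a uniform rematching contains $e$. For disjoint pairs $e,e'$, put $W_e(e')=J(u+e+e')/J(u+e)$. For a family $\phi=(\phi_i)$ of functions of a claim, write $\phi(e)=\phi_{i_e}(\xi_e)$ and $\overline\phi=\max_i|\phi_i|$. With sums over all pairs, define
\begin{gather*}
L(\phi)=\sum_eW(e)\phi(e),\qquad L_e(\phi)=\sum_{e'\text{ disjoint from }e}W_e(e')\phi(e'),\\
Q(\phi,\phi')=\sum_eW(e)\phi(e)\big(L_e(\phi')-L(\phi')\big).
\end{gather*}
The form $Q$ is symmetric, since $W(e)W_e(e')$ is symmetric in $e$ and $e'$. We call $\phi$ \emph{doubly centred} if $\E[\phi_i]=0$ for all $i$ and $\sum_i\lambda_i\phi_i=0$ a.s.

\begin{lemma}\label{lem:expansion}
\begin{itemize}
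\item[(a)] If $\E[\overline\phi]<\infty$, then $L(\phi)/\alpha\prob\sum_i\lambda_i\E[\phi_i]$.
\item[(b)] If $\E[\overline\phi^2]<\infty$, then $L(\phi)=\sum_iM_i\E[\phi_i]+\Op(\sqrt\alpha)$ and, uniformly in $e$,
\[
|L_e(\phi)-L(\phi)|\leq\Op(1)\big(1+\overline\phi(\xi_e)\big).
\]
\item[(c)] If in addition $\phi$ is doubly centred, then $L(\phi)=\op(\sqrt\alpha)$, and $Q(\phi',\phi)=\op(\alpha)$ for every square integrable $\phi'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p_t=\P(D\leq t)$ and $\widehat p_t=\prod_{t'=t}^{T-1}A_{t'}/B_{t'}$. The counts $A_t$ for $t\geq1$, $B_t$ and $r_i$ are binomial with means of order $\alpha$. Hence $\widehat p_t=p_t+\Op(\alpha^{-1/2})$ and $\widehat M_i:=r_i/\widehat p_{s_i}=M_i+\Op(\sqrt\alpha)$. By \eqref{eq:count} and \eqref{eq:changes}, every pair with delay $d$ and horizon $s$ satisfies
\[
W(e)=\frac{\widehat p_d}{\widehat p_sB_{d-1}}\big(1+\Op(\alpha^{-1})\big),
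\]
and the last factor equals one if $d\leq s$. So, for integrable $\phi$,
\begin{equation}\label{eq:L}
L(\phi)=\sum_i\widehat M_i\,\widehat\nu(\phi_i)+\Op(1),\qquad\widehat\nu(\phi_i)=\sum_{\text{closed }\xi}\frac{\widehat p_{D(\xi)}}{B_{D(\xi)-1}}\,\phi_i(\xi).
\end{equation}
The closed claims with delay $d$ are all the claims with that delay in the years $j\leq T-d+1$. Moreover, $B_{d-1}/\widehat p_d=(1+\Op(\alpha^{-1/2}))\sum_{j\leq T-d+1}M_j$. Thus, up to such factors, $\widehat\nu(\phi_i)$ is a sum over $d$ of sample means of $\phi_i1\{D=d\}$. It converges in probability to $\E[\phi_i]$, at rate $\alpha^{-1/2}$ if $\phi_i$ is square integrable. This proves (a) and the first part of (b). If $\phi$ is doubly centred, then $\sum_i\lambda_i\widehat\nu(\phi_i)=0$, and \eqref{eq:L} gives
\[
L(\phi)=\sum_i(\widehat M_i-\alpha\lambda_i)\widehat\nu(\phi_i)+\Op(1)=\op(\sqrt\alpha).
\]

For $j,j'\in\{-1,0,1\}$ and large $B$,
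\[
\frac{(B+j+j')!\,B!}{(B+j)!\,(B+j')!}=1+\frac{jj'}{B}+O(B^{-2}).
\]
Apply this to each factorial in \eqref{eq:count}, except the constant $A_0!$. Each change in \eqref{eq:changes} is a function of the delay plus a function of the year. Hence
\[
W_e(e')/W(e')=1+\alpha^{-1}\big(\kappa_e(d_{e'})+\kappa'_e(i_{e'})\big)+\Op(\alpha^{-2}),
\]
where $\kappa_e$ and $\kappa_e'$ are $\Op(1)$. All bounds are uniform in $e$ and $e'$. Sum over $e'$, and subtract the pairs that share a claim or a place with $e$. This gives
\begin{align*}
L_e(\phi)-L(\phi)&=-\frac{\widehat p_{d_e}}{B_{d_e-1}}\sum_j\widehat M_j\phi_j(\xi_e)-\frac{\widehat\nu(\phi_{i_e})}{\widehat p_{s_e}}+\sum_t\kappa_e(t)\frac{L(\phi1\{D=t\})}\alpha\\
&\quad+\sum_j\kappa'_e(j)\frac{L(\phi1\{\text{year}=j\})}\alpha+\Op(\alpha^{-1})\big(1+\overline\phi(\xi_e)\big).
\end{align*}
The second part of (b) follows.

Let $\phi$ be doubly centred. In the first term we may replace $\widehat M_j$ by $\widehat M_j-\alpha\lambda_j$, so that term is $\op(1)\overline\phi(\xi_e)$. The second term is $\op(1)$. By (a), so are the third and fourth. Therefore $|Q(\phi',\phi)|\leq\op(1)L(|\phi'|(1+\overline\phi))$, which is $\op(\alpha)$ by (a).
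\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
Given the counts, the weights are bounded and all terms are integrable. Lemma \ref{lem:identity} with $\Phi=x(e)\cdot a$ gives $\E[U\mid M^\alpha]=0$. The exact identity now follows from Theorem \ref{thm:unbiased}. For the limits we condition on the counts, which are independent of the claims, and so take them to be deterministic. The unconditional limits follow by dominated convergence.

\emph{Step 1: linearization.} Differentiating (L3) with respect to $\lambda_i'$ gives $\E[\psi_i]=0$. Differentiating it along the laws $(1+\epsilon\zeta)\nu$, with $\zeta$ bounded and centred, gives $\E[\zeta\sum_i\lambda_i\psi_i]=0$. So $\sum_i\lambda_i\psi_i$ is a.s.\ constant, hence zero, and $\psi$ is doubly centred.

Let $\rho(x)=G(x)-b\cdot x$. For large $\alpha$, homogeneity and (L3) give $\rho(\E[X])=\sum_iM_i\E[\psi_i]=0$. Given $\epsilon>0$, choose $\eta>0$ such that $|\nabla\rho|\leq\epsilon$ within distance $3\eta\alpha$ of $\alpha\mu$. For large $\alpha$ we have $|\E[X]-\alpha\mu|\leq\eta\alpha$. Let $\mathcal B=\{|X-\E[X]|>\eta\alpha\}$.

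The variables $|X-\E[X]|^2/\alpha$ are uniformly integrable, by the central limit theorem and convergence of their means. Hence
\[
\E\big[|X-\E[X]|^2\,1_{\mathcal B}\big]=o(\alpha),\qquad\P(\mathcal B)=o(\alpha^{-1}).
\]
Outside $\mathcal B$ we have $|\rho(X)|\leq\epsilon|X-\E[X]|$. On $\mathcal B$ we have $|\rho(X)|\leq2K|X|\leq K_\eta|X-\E[X]|$ for a constant $K_\eta$. As $\epsilon$ is arbitrary, $\E[\rho(X)^2]=o(\alpha)$. Since
\[
R-g=\sum_{i,k}\psi_i(\xi_{i,k})-\rho(X),
\]
we obtain the central limit theorem and uniform integrability of $(R-g)^2/\alpha$. Thus $\E[1_\cA(R-g)^2]/\alpha\to v$.

\emph{Step 2: the linear method.} Let $\widehat m_b$ and $U_b$ be obtained by replacing $g$ by $b\cdot X$ and $\widehat b$ by $b$. Split $b\cdot x_i=\chi^o_i+\chi^c_i$ into its parts on open and on closed claims, and put $P=b\cdot X^o$. Then $b\cdot\delta=P-L(\chi^o)$. By Lemma \ref{lem:expansion}(b), $\delta=\Op(\sqrt\alpha)$.

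A uniform rematching contains two disjoint closed pairs $e,e'$ with probability $W(e)W_e(e')$. Therefore, for moves $e$,
\begin{gather*}
\av{(b\cdot X)^2}=\big(P+L(\chi^c)\big)^2+L((\chi^c)^2)+Q(\chi^c,\chi^c),\\
\av{b\cdot X}_e=P+\chi^o(e)+L_e(\chi^c),\qquad\widetilde R_e=L_e(y),\qquad b\cdot\delta_e=P+\chi^o(e)-L_e(\chi^o).
\end{gather*}
Substitute these in \eqref{eq:expanded} and in the definition of $U$. Using $y-\chi^c=\psi+\chi^o$ and $\psi^2=(y-\chi^o)^2+(\chi^c)^2$, we find
\begin{align*}
\widehat m_b&=\big(b\cdot\delta-L(\psi)\big)^2+L(\psi^2)-L((\chi^o)^2)+Q(\psi+\chi^o,\psi+\chi^o),\\
U_b&=(b\cdot\delta)^2-L((\chi^o)^2)+Q(\chi^o,\chi^o).
\end{align*}
By Lemma \ref{lem:expansion},
\[
\widehat m_b-U_b=L(\psi^2)-2(b\cdot\delta)L(\psi)+L(\psi)^2+Q(\psi+2\chi^o,\psi)=\alpha v+\op(\alpha).
\]

\emph{Step 3: $\widehat m-\widehat m_b=\op(\alpha)$.} Write $\rho$ for $\rho(X)$. By \eqref{eq:expanded},
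\begin{equation}\label{eq:remainder}
\widehat m-\widehat m_b=\av{\rho^2}+2\av{\rho\,(b\cdot X-\widetilde R)}-2\sum_eW(e)y(e)\big(\av\rho_e-\av\rho\big).
\end{equation}
The first term is $\op(\alpha)$, since its mean is $o(\alpha)$. Furthermore,
\[
\av{(b\cdot X-\widetilde R)^2}=\var(b\cdot X\mid S)+\big(b\cdot\delta-L(\psi)\big)^2=\Op(\alpha).
\]
So the second term is $\op(\alpha)$ by the Cauchy--Schwarz inequality.

For the third term, let $\Delta_e$ be the change in $X$ under the construction of Lemma \ref{lem:coupling}. Its norm is at most twice the sum of $\overline x$ over the relocated claims, of which there are at most $T$. The maximum of $\overline x$ over all claims is $\op(\sqrt\alpha)$, because $\E[\overline x^2]<\infty$. Hence
\begin{equation}\label{eq:delta}
|\Delta_e|\leq\op(\sqrt\alpha)\quad\text{uniformly in $e$ and in the rematching.}
\end{equation}
Each intermediate claim is uniform among the $c_t$ claims with its delay, and $c_t$ is of order $\alpha$. The occupant of the place of $e$ equals any given claim with probability $\Op(\alpha^{-1})$. So the average of $|\Delta_e|$ is at most $\Op(1)(1+\overline x(\xi_e))$, uniformly in $e$.

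Use $|\nabla\rho|\leq\epsilon$ outside $\mathcal B$ and $|\rho(x)|\leq2K|x|$ on $\mathcal B$. With probability tending to one, for all moves $e$,
\[
|\av\rho_e-\av\rho|\leq\epsilon\,\Op(1)\big(1+\overline x(\xi_e)\big)+4K\,\P(\mathcal B\mid S)\sum_{i,k}\overline x(\xi_{i,k}),
\]
where the factor $\Op(1)$ does not depend on $\epsilon$. The last term is $\op(\alpha^{-1})\Op(\alpha)=\op(1)$. Since $L(|y|(1+\overline x))=\Op(\alpha)$ and $\epsilon$ is arbitrary, the third term in \eqref{eq:remainder} is $\op(\alpha)$.

\emph{Step 4: $U-U_b=\op(\alpha)$.} We have $\av X/\alpha\prob\mu$, so $\widehat b\prob b$. Near $\alpha\mu$, the gradient of $G$ has Lipschitz constant $O(\alpha^{-1})$. By \eqref{eq:delta}, $\max_e|\widehat b_e-\widehat b|=\op(\alpha^{-1/2})$. By Lemma \ref{lem:expansion}(b), $|\delta_e-\delta|\leq\Op(1)(1+\overline x(\xi_e))$, and so $\max_e|\delta_e|=\Op(\sqrt\alpha)$.

Write $\widehat\Gamma=\widehat b\,\widehat b^{\mathrm T}$ and $\Gamma=bb^{\mathrm T}$. With the sum over all moves,
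\[
U-U_b=\delta^{\mathrm T}(\widehat\Gamma-\Gamma)\delta-\sum_eW(e)\,x(e)^{\mathrm T}\Big((\widehat\Gamma-\Gamma)(\delta_e-\delta)+(\widehat\Gamma_e-\widehat\Gamma)\delta_e\Big).
\]
The first term is $\op(\alpha)$. The sum is bounded by $\op(1)L(\overline x(1+\overline x))=\op(\alpha)$.

Steps 2--4 give $(\widehat m-U)/\alpha\prob v$. The last assertion follows from Slutsky's theorem.
\end{proof}

\end{document}
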